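# The Sphere Packing Bound and the Reliability Function for Finite State Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite state channels with a finite input set and an arbitrary output space are considered, without feedback.

For indecomposable channels with additive cost constraints, a sphere packing bound is proved in terms of the Augustin capacity per channel use. Unless that capacity is constant on the orders in $(0,1]$, the bound equals the reliability function on an interval of rates ending at the capacity, whether or not the initial state is known. Under the same condition, Gallager's random coding exponent for these channels is exact at high rates. The interval contains all rates above the critical rate when the channel forgets its initial state fast enough, as channels with finite intersymbol interference and ergodic Markov fading do.

For arbitrary finite state channels without cost constraints, the reliability function in the limit of large list sizes is determined at all but countably many rates. It is a multi-letter sphere packing exponent along the worst sequence of states. On every bounded window, the graphs of the optimal exponents at finite block lengths approach its graph at a polynomial speed. Hence that graph can be computed to any precision when the output set is finite and the transition probabilities are rational, although the capacity of such channels is known not to be computable.

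## 1 Introduction

On a memoryless channel with a cost constraint $\varrho$, the optimal error probability at high rates decays with the sphere packing exponent
$$E_{sp}(R)=\sup_{\alpha\in(0,1)}\tfrac{1-\alpha}{\alpha}\,(C_{\alpha,\varrho}-R),\tag{1}$$
where $C_{\alpha,\varrho}$ is the order $\alpha$ Augustin capacity. Nakiboğlu [1] showed that this capacity is also a radius around a unique output measure, the Augustin center. On a stationary memoryless channel the center is a product measure, so the converse becomes a statement about sums of independent random variables.

For finite state channels the capacity theorem goes back to Blackwell, Breiman, and Thomasian [7]. A random coding exponent appears in Gallager's book [8, §5.9]. Our first aim is a matching converse on the indecomposable channels, for which [7] and [8] determine the capacity. There are two obstacles. The center for $n$ channel uses is no longer a product. Moreover, an indecomposable channel may remember its initial state with an exponentially small probability, which does not affect the capacity but can affect the error exponent. Theorem 1 shows that (1) nevertheless gives the reliability function near the capacity, unless $C_{\alpha,\varrho}$ is constant in $\alpha$. Memoryless channels have the same exception.

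Our second aim is to drop indecomposability and treat all rates. As in the memoryless case, we then allow list decoding; we also omit the cost constraints. The reliability function need not be convex in this setting, so no formula of the form (1) can describe it. Theorem 2 gives the formula that replaces (1), in the limit of large lists. Theorem 3 shows that a good list code of one sufficiently large length yields nearly as good list codes of every other such length, longer or shorter. This makes the function computable.

The notation and the model are set out in §1.1 and §1.2. The results are compared with earlier work in §1.3.

### 1.1 Notational Conventions

An order $\alpha\in(0,1)$ and a slope $\tau\in(0,\infty)$ are always related by $\tau=\frac{1-\alpha}{\alpha}$. We identify measures with their densities with respect to a dominating measure, which is omitted from integrals. The total mass of a measure $w$ is $\|w\|$. We write $x_i^j$ for $(x_i,\dots,x_j)$, $\wedge$ for the minimum, and $\mathrm{ch}$ for the convex hull. Inequalities between vectors hold coordinatewise.

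### 1.2 Channel Model

A *finite state channel* $W$ has a finite input set $\mathcal X$, a finite state set $\mathcal S$, and a measurable output space $\mathcal Y$. It assigns to each $(s,x)\in\mathcal S\times\mathcal X$ a probability measure on $\mathcal Y\times\mathcal S$. This measure is the law of $(Y_t,S_t)$ given the past when $S_{t-1}=s$ and $X_t=x$.

For $x\in\mathcal X^n$, let $W_n(s,x)$ be the law of $(Y_1^n,S_n)$ when $S_0=s$. Then $W_n$ is a channel with input set $\mathcal S\times\mathcal X^n$, and $W_{n,s}=W_n(s,\cdot)$ is a channel with input set $\mathcal X^n$. We take $W_0$ to be the identity on $\mathcal S$.

Let $w_x^{s,s'}$ be the sub-probability measure $W_n(s,x)(\cdot\times\{s'\})$ on $\mathcal Y^n$. We write $w^{s,s'}$ for the map $x\mapsto w_x^{s,s'}$. If an input consists of blocks $x^{(1)},\dots,x^{(k)}$, then the law of the outputs from the initial state $s_0$ is
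$$\sum_{s_1,\dots,s_k}\ \bigotimes_{i=1}^k w_{x^{(i)}}^{s_{i-1},s_i}.\tag{2}$$

Let $\omega$ be the smallest positive value of $\|w_x^{s,s'}\|$ for single letters $x$, and put
$$b=1+\ln\big(|\mathcal S|^2|\mathcal X|/\omega\big).$$

For $x\in\mathcal X^g$, let $\mathcal S^*(x)=\{s':w_x^{s,s'}\neq0\text{ for all }s\}$ be the set of states that $x$ can reach from every initial state. Define
$$\delta_g=\max_{s\in\mathcal S,\ x\in\mathcal X^g}\ \sum_{s'\notin\mathcal S^*(x)}\|w_x^{s,s'}\|,\qquad \gamma=\sup_{g\ge1}\tfrac1g\ln\tfrac1{\delta_g}\in[0,\infty].$$
We call $\gamma$ the *forgetting rate*. The channel is *indecomposable* if $\gamma>0$, that is, if for some $g$ every $\mathcal S^*(x)$ is nonempty. This is Gallager's notion [8, Thm. 4.6.3].

A cost function $\rho$ maps $\mathcal X$ to vectors with nonnegative entries, and is extended additively to words. Throughout, the constraint $\varrho$ is an interior point of the feasible set: some input distribution has expected cost strictly below $\varrho$ in every coordinate. The unconstrained case is $\rho\equiv0$, $\varrho=1$.

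Fix a nonempty set $\mathcal S_0\subset\mathcal S$ of possible initial states. An $(M,L)$ *code* of length $n$ has $M$ codewords in $\mathcal X^n$, each of cost at most $n\varrho$. Its decoder maps $Y_1^n$ to a list of at most $L$ messages. Its error probability $P_e$ is the probability that a uniformly chosen message is missing from the list, maximized over $S_0\in\mathcal S_0$.

Let $e_n(R,L)$ be the supremum of $-\frac1n\ln P_e$ over all $(\lceil e^{nR}\rceil,L)$ codes of length $n$, and put
$$\underline E_L(R)=\liminf_{n\to\infty}e_n(R,L),\qquad \overline E_L(R)=\limsup_{n\to\infty}e_n(R,L),\qquad E_\infty(R)=\lim_{L\to\infty}\underline E_L(R).$$
Ordinary decoding is the case $L=1$. All three functions are nonincreasing in $R$. Indeed, keeping only the messages whose error probabilities have the smallest sums over $\mathcal S_0$ multiplies $P_e$ by at most $|\mathcal S|$.

### 1.3 Previous Work and Main Contributions

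**I.** Theorem 1 gives the sphere packing bound for indecomposable channels with cost constraints. It shows that ordinary decoding attains the bound at high rates, unless $C_{\alpha,\varrho}$ is constant in $\alpha$. For discrete memoryless channels the bound is due to Shannon, Gallager, and Berlekamp [2] and to Haroutunian [3]. For general memoryless channels with costs it is due to Augustin [4] and Nakiboğlu [5]. Converses for particular channels with memory are given in [9], [10], and [11]. We know of none that matches Gallager's exponent throughout the indecomposable class. Cutting a codeword into blocks and averaging centers over the order are Augustin's techniques; see [6].

**II.** Two new facts about indecomposable channels give the tightness in Theorem 1. Lemma 4 shows that the initial state changes the Rényi information by a bounded amount when $\frac{1-\alpha}{\alpha}$ times the unconstrained Augustin capacity is less than $\gamma$. Example 3 shows that this threshold in Theorem 1 is sharp. Lemma 5 shows that the Augustin capacity is either constant on $(0,1]$ or strictly below the Shannon capacity at every order less than one.

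**III.** Theorem 2 determines $E_\infty$ at its points of continuity, for every finite state channel without cost constraints and every $\mathcal S_0$. The converse uses the fixed point property of the Augustin mean [1]. Augustin used that property to obtain a random coding bound; see [5, §2.4]. Our decoder merges several rankings, following Feder and Lapidoth [12].

**IV.** In the same setting, Theorem 3 gives a polynomial speed of convergence. It follows that the graph of $E_\infty$ is computable for channels with finite output sets and rational transition probabilities. By contrast, Elkouss and Pérez-García [13] proved that no algorithm approximates the capacity of such channels with a known initial state. Our proof uses Simon's factorization forest theorem [14]. Colcombet and Daviaud [15] used that theorem to approximate automata with scalar weights, and Lemma 7 carries their idea over to vector weights.

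## 2 Preliminaries

### 2.1 Rényi's and Augustin's Information Measures

For finite measures $w$ and $q$, put
$$H_\alpha(w,q)=\int w^\alpha q^{1-\alpha},\qquad F_\tau(w,q)=-\tfrac1\alpha\ln H_\alpha(w,q).$$
The function $H_\alpha$ is nondecreasing in both arguments, subadditive in $w$, and multiplicative on products. It does not decrease when a coordinate is discarded.

If $q$ is a probability measure and $w\ne0$, then
$$F_\tau(w,q)=\tau D_\alpha\big(\tfrac{w}{\|w\|}\,\big\|\,q\big)-\ln\|w\|,$$
where $D_\alpha$ is the Rényi divergence. This is nondecreasing in $\tau$, because $\tau D_\alpha(v\|q)=D_{1-\alpha}(q\|v)$ for probability measures. If $q\ge cq'$, then $D_\alpha(v\|q)\le D_\alpha(v\|q')+\ln\frac1c$.

Let $\bar q_n$ be the average of $w_x^{s,s'}/\|w_x^{s,s'}\|$ over all $s,s'$ and $x\in\mathcal X^n$ with $w_x^{s,s'}\ne0$. Each such $w=w_x^{s,s'}$ satisfies
$$\|w\|\ge e^{-nb},\qquad \tfrac{w}{\|w\|}\le e^{nb}\bar q_n,\qquad\text{and hence}\qquad H_\alpha(w,\bar q_n)\ge e^{-nb}.\tag{3}$$

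Let $U$ map a finite set to sub-probability measures, and let $p$ be a distribution on that set. By Hölder's inequality,
$$A_\alpha(p,U):=\sup_q\sum_xp(x)H_\alpha(U(x),q)=\Big[\int\Big(\sum_xp(x)U(x)^\alpha\Big)^{1/\alpha}\Big]^\alpha,$$
where $q$ ranges over probability measures. *Gallager's function* is $G_\tau(p,U)=-\frac1\alpha\ln A_\alpha(p,U)$. It is nonnegative. It is also concave in $\tau$, again by Hölder's inequality, so $G_\tau/\tau$ is nonincreasing in $\tau$.

When $U$ is a channel, $I^g_\alpha(p;U)=G_\tau(p,U)/\tau$ is the Rényi information. As $\alpha\uparrow1$ it tends to the mutual information $I_1^g(p;U)$ [16, Lemma 5].

For a channel $U$ with a finite input set and $\alpha\in(0,1]$, the Augustin information, the Augustin capacity, and the Augustin–Legendre capacity are
$$I_\alpha(p;U)=\inf_q\sum_xp(x)D_\alpha(U(x)\|q),$$
$$C_{\alpha,U,\varrho}=\sup_{p:\,\mathbf E_p[\rho]\le\varrho}I_\alpha(p;U),\qquad C^\lambda_{\alpha,U}=\sup_p\big(I_\alpha(p;U)-\lambda\cdot\mathbf E_p[\rho]\big),$$
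where $\lambda\ge0$. We use the following results of [1].

- **(P1)** [1, Thms. 2, 3] $C^\lambda_{\alpha,U}=\min_q\max_x\big(D_\alpha(U(x)\|q)-\lambda\cdot\rho(x)\big)$. We call the minimizer the *center*. Moreover, $C^0_{\alpha,U}=\max_pI^g_\alpha(p;U)$.
- **(P2)** [1, Lemmas 23, 29] $C_{\alpha,U,\varrho}=\inf_{\lambda\ge0}(C^\lambda_{\alpha,U}+\lambda\cdot\varrho)$. This is nondecreasing in $\alpha$, and $\tau C_{\alpha,U,\varrho}$ is nonincreasing in $\alpha$ on $(0,1)$.
- **(P3)** [1, Lemma 13] For $\alpha<1$, the infimum defining $I_\alpha(p;U)$ is attained at a probability measure $q$, the *Augustin mean*. It satisfies
$$q^\alpha=\sum_{x:\,p(x)>0}p(x)\,\frac{U(x)^\alpha}{H_\alpha(U(x),q)}.$$
- **(P4)** [1, Lemmas 10, 11] For probability measures and $\alpha<1$, we have $D_\alpha(w\|q)\le\frac1\tau D_1(v\|w)+D_1(v\|q)$. If the left side is finite, then equality holds for the *tilted measure* $v=w^\alpha q^{1-\alpha}/H_\alpha(w,q)$. For that measure, $D_1(v\|q)$ is continuous in $\alpha$.

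### 2.2 Two Non-asymptotic Bounds

The next two lemmas adapt standard arguments. They are proved in Appendix A. For a positive integer $J$, let $\mathcal T_J=\{j/J:1\le j\le J^2\}$.

**Lemma 1.** Let $w=\bigotimes_{i=1}^kw_i$ be a product of nonzero sub-probability measures. Let $q=\bigotimes_{i=1}^kq_i$ be a product of probability measures with $w_i/\|w_i\|\le e^Bq_i$. Put $\Delta=2\sqrt k(B+2)$. Suppose that $r,\Phi\ge0$ and
$$F_\tau(w,q)-\tau r\le\Phi\qquad\text{for all }\tau\in\mathcal T_J.$$
Then every event $\mathcal E$ with $q(\mathcal E)\le\frac14e^{-r-\Phi/J-\Delta}$ satisfies $w(\mathcal E^c)\ge\frac12e^{-\Phi-r/J-J\Delta}$.

Given distributions $p_1,\dots,p_k$ on $\mathcal X^\ell$ and a state sequence $\sigma=(s_0,\dots,s_k)$, write
$$G_\tau(\sigma)=\sum_{i=1}^kG_\tau(p_i,w^{s_{i-1},s_i})\in[0,\infty].\tag{4}$$

**Lemma 2.** Choose $\tau_\sigma\in(0,L]$ for each $\sigma\in\mathcal S_0\times\mathcal S^k$. For every $M$ there are $M$ codewords in the support of $\bigotimes_ip_i$ and a decoder with list size $L$ such that
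$$P_e\le\sum_{\sigma\in\mathcal S_0\times\mathcal S^k}\big(M|\mathcal S|^{k+1}\big)^{\tau_\sigma}e^{-G_{\tau_\sigma}(\sigma)}.$$

## 3 Indecomposable Channels

We define the Augustin capacity of a finite state channel in §3.1 and study its dependence on the initial state and the order in §3.2. The reliability function is treated in §3.3. The lemmas of this section are proved in Appendix B.

### 3.1 The Augustin Capacity per Channel Use

The cost of an input $(s,x)$ of $W_n$ is $\rho(x)$.

**Lemma 3.** Let $W$ be a finite state channel and let $\lambda\ge0$.

(a) For $\alpha\in(0,1]$, the sequence $C^\lambda_{\alpha,W_n}$ is subadditive in $n$.

(b) For $\alpha\in(0,1)$ and $\ell\ge g\ge1$, there is a probability measure $q$ on $\mathcal Y^\ell$ such that
$$H_\alpha(w_x^{s,s'},q)\ge\exp\Big(-gb-(1-\alpha)\big(C^\lambda_{\alpha,W_{\ell-g}}+\lambda\cdot\rho(x)\big)\Big)$$
for all $s\in\mathcal S$, $x\in\mathcal X^\ell$, and $s'\in\mathcal S^*(x_{\ell-g+1}^\ell)$.

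By part (a), $C^\lambda_\alpha:=\lim_n\frac1nC^\lambda_{\alpha,W_n}=\inf_n\frac1nC^\lambda_{\alpha,W_n}$. Then (P2) gives
$$C_{\alpha,\varrho}:=\lim_{n\to\infty}\tfrac1nC_{\alpha,W_n,n\varrho}=\inf_{\lambda\ge0}\big(C_\alpha^\lambda+\lambda\cdot\varrho\big).\tag{5}$$
This limit inherits both monotonicity properties in (P2). For an indecomposable channel, $C_{1,\varrho}$ is the Shannon capacity.

We write $C_\alpha=C^0_\alpha\le\ln|\mathcal X|$ and $C_{0^+,\varrho}=\lim_{\alpha\downarrow0}C_{\alpha,\varrho}$, and we define $E_{sp}$ by (1). It is nonnegative and convex. It is finite, and therefore continuous, on $(C_{0^+,\varrho},\infty)$.

### 3.2 Dependence on the Initial State and on the Order

**Lemma 4.** Let $W$ be indecomposable. Suppose that $\alpha=1$, or that $\alpha\in(0,1)$ and $\tau C_\alpha<\gamma$. Then there is a finite $K_\alpha$ such that
$$\big|I^g_\alpha(p;W_{n,s})-I^g_\alpha(p;W_{n,\tilde s})\big|\le K_\alpha$$
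for all $n$, all $s,\tilde s\in\mathcal S$, and all distributions $p$ on $\mathcal X^n$.

Lemma 4 covers only orders close to one. It would give no tight exponent if $C_{\alpha,\varrho}$ were constant near one and smaller at lower orders. The next lemma rules this out.

**Lemma 5.** Let $W$ be indecomposable. If $C_{0^+,\varrho}<C_{1,\varrho}$, then $C_{\alpha,\varrho}<C_{1,\varrho}$ for every $\alpha\in(0,1)$.

### 3.3 The Reliability Function

For a list size $L$, define
$$\phi=\inf\big\{\alpha\in[\tfrac1{1+L},1):\tau C_\alpha<\gamma\big\},\qquad E_r(R)=\sup_{\alpha\in(\phi,1)}\tau\,(C_{\alpha,\varrho}-R),$$
$$R_L=\inf\{R>C_{0^+,\varrho}:E_r(R)=E_{sp}(R)\}.$$
For an indecomposable channel $\phi<1$, and every $\alpha\in(\phi,1)$ satisfies $\tau C_\alpha<\gamma$ and $\tau\le L$.

The lines in (1) with $\alpha\le\phi$ are steeper than those with $\alpha>\phi$, and they are negative for $R>C_{\phi,\varrho}$. Hence $E_r=E_{sp}$ on $(R_L,\infty)$, and $R_L\le C_{\phi,\varrho}$. If $\gamma>C_{1/2}$ and $L=1$, then $\phi=\frac12$ and $R_1$ is the usual critical rate.

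**Theorem 1.** Let $W$ be an indecomposable finite state channel and let $\varrho$ be an interior cost constraint. The following hold for every nonempty $\mathcal S_0$ and every $L\ge1$.

(a) $\overline E_L(R)\le E_{sp}(R)$ for all $R>C_{0^+,\varrho}$.

(b) $\underline E_L(R)\ge E_r(R)$ for all $R>0$. Consequently,
$$\lim_{n\to\infty}e_n(R,L)=E_{sp}(R)\qquad\text{for all }R>R_L.$$

(c) If $C_{0^+,\varrho}<C_{1,\varrho}$, then $R_L<C_{1,\varrho}$, and the limit in (b) is positive and finite on $(R_L,C_{1,\varrho})$.

*Proof.* (a) Fix $R'\in(C_{0^+,\varrho},R)$ and $g$ with $\delta_g<1$. Take $J$ so large that $R'+(E_{sp}(R')+\frac1J)/J<R$. For each $\tau\in\mathcal T_J$, use (5) to choose $\lambda_\tau$ with
$$\tau(C_\alpha^{\lambda_\tau}+\lambda_\tau\cdot\varrho)<\tau C_{\alpha,\varrho}+\tfrac1J.$$
For $\ell>g$, let $q_\tau$ be the corresponding measure from Lemma 3(b), and put
$$q=\tfrac12\bar q_\ell+\tfrac1{2J^2}\sum_{\tau\in\mathcal T_J}q_\tau.$$

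Pad a code of length $n$ to $k=\lceil n/\ell\rceil$ blocks with letters whose outputs the decoder ignores. Fix $s_0\in\mathcal S_0$. For a codeword $x$, choose $s_i$ in the set $\mathcal S^*$ determined by the last $g$ letters of its $i$th block. By (2), its output law dominates $w=\bigotimes_iw_{x^{(i)}}^{s_{i-1},s_i}$. For $\tau\in\mathcal T_J$,
$$F_\tau(w,q^{\otimes k})\le k\big[\tau C^{\lambda_\tau}_{\alpha,W_{\ell-g}}+2Jgb+J\ln(2J^2)\big]+\tau\lambda_\tau\cdot\rho(x).$$
Here $\rho(x)\le n\varrho+O(1)$. If $\ell$ is large enough, the right side is at most $n(\tau C_{\alpha,\varrho}+\frac1J)$ for all large $n$. Thus Lemma 1 applies with
$$r=nR',\qquad\Phi=n\big(E_{sp}(R')+\tfrac1J\big),\qquad B=\ell b+\ln2,\qquad\Delta=O(\sqrt n).$$

Let $\mathcal E_m$ be the event that message $m$ is on the list. Since $\sum_mq^{\otimes k}(\mathcal E_m)\le L$, at least half of the messages have $q^{\otimes k}(\mathcal E_m)\le2Le^{-nR}$. For large $n$ these events meet the condition of Lemma 1. Therefore
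$$\overline E_L(R)\le E_{sp}(R')+\tfrac{1+R'}{J}.$$
Let $J\to\infty$ and then $R'\uparrow R$.

(b) Fix $\beta\in(\phi,1]$ and $\ell$. Partition $\mathcal S\times\mathcal X^\ell$ according to the state and the composition of the word. This gives $N_\ell\le|\mathcal S|(\ell+1)^{|\mathcal X|}$ classes. Let $\varrho_j$ be the cost on class $j$. Let $c_j$ be the largest order $\beta$ Rényi information of $W_\ell$ restricted to class $j$, attained by a distribution $p_j$ on $\mathcal X^\ell$.

Averaging the centers of the classes and using (P1) gives
$$C^\lambda_{\beta,W_\ell}\le\max_j(c_j-\lambda\cdot\varrho_j)+\ln N_\ell\qquad\text{for all }\lambda\ge0.$$
By linear programming duality and (5), there is a probability vector $(\theta_j)$ with $\sum_j\theta_j\varrho_j\le\ell\varrho$ and $\sum_j\theta_jc_j\ge\ell C_{\beta,\varrho}-\ln N_\ell$. Lemma 4 then gives
$$\sum_j\theta_j\min_sI^g_\beta(p_j;W_{\ell,s})\ge\ell C_{\beta,\varrho}-\ln N_\ell-K_\beta.\tag{6}$$

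Put $k=\lfloor(n-t_0)/\ell\rfloor$ and use $p_j$ in $\lfloor\theta_jk\rfloor$ blocks. Because $\varrho$ is interior, for a large enough constant $t_0$ the remaining positions can be filled with a fixed word that keeps the total cost at most $n\varrho$.

Apply Lemma 2 with a single $\tau\le L$. Sum over the states, beginning with the last, using
$$\sum_{s'}e^{-G_\tau(p,w^{s,s'})}=e^{-\tau I_\alpha^g(p;W_{\ell,s})}.$$
This gives
$$\underline E_L(R)\ge\tau\Big(\tfrac1\ell\sum_j\theta_j\min_sI^g_\alpha(p_j;W_{\ell,s})-\tfrac{\ln|\mathcal S|}{\ell}-R\Big).\tag{7}$$
Taking $\alpha=\beta<1$ and letting $\ell\to\infty$ proves (b).

(c) Lemma 5 gives $R_L\le C_{\phi,\varrho}<C_{1,\varrho}$. For $R<C_{1,\varrho}$, take $\beta=1$ and $\ell$ large in (6), and then take $\alpha$ close to one in (7). This shows that $\underline E_L(R)>0$. ∎

**Remark 1.** Consider the unconstrained case with $\mathcal S_0=\mathcal S$. Gallager's exponent [8, §5.9] is the maximum over $\tau\in[0,1]$ of
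$$\lim_{n\to\infty}\tfrac1n\max_p\min_sG_\tau\Big(p,\sum_{s'}w^{s,s'}\Big)-\tau R.$$
Discarding the final state multiplies $A_\alpha$ by a factor between $1$ and $|\mathcal S|$. Making the initial state an input adds at most $\ln|\mathcal S|$ to the capacity of the best initial state. By Lemma 4, the limit therefore equals $\tau C_\alpha$ whenever $\tau C_\alpha<\gamma$. Thus Gallager's exponent is the reliability function for all $R>R_1$.

## 4 Arbitrary Finite State Channels

In this section $W$ is any finite state channel, $\mathcal S_0$ is any nonempty set of states, and there is no cost constraint. We state two theorems in §4.1. Their main ingredients are given in §4.2 and §4.3 and are proved in Appendix C. The theorems are deduced in §4.4.

### 4.1 The Sphere Packing Exponent along the Worst State Sequence

With $G_\tau(\sigma)$ as in (4), define
$$E_{sp}^{\ell,k}(R)=\sup_{p_1,\dots,p_k}\ \min_{\sigma\in\mathcal S_0\times\mathcal S^k}\ \sup_{\tau>0}\Big[\tfrac1{k\ell}G_\tau(\sigma)-\tau R\Big],$$
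where the $p_i$ are distributions on $\mathcal X^\ell$. For a channel with one state this is the usual sphere packing exponent. In general the input distribution may vary from block to block, and the order may depend on the state sequence.

**Theorem 2.** At every $R>0$ at which $E_\infty$ is continuous as a function into $[0,\infty]$, and hence at all but countably many rates,
$$E_\infty(R)=\lim_{L\to\infty}\overline E_L(R)=\lim_{\ell,k\to\infty}E_{sp}^{\ell,k}(R).$$
Here $\ell$ and $k$ may tend to infinity in any manner.

The existence of the last limit is part of the assertion. It rests on the following comparison of block lengths.

**Theorem 3.** There is an integer $a$, computable from $|\mathcal S|$, with the following property. Let $\epsilon\in(0,1)$, $J=\lceil\epsilon^{-2}\rceil$, and $n,n'\ge(2b/\epsilon)^a$. Then
$$e_{n'}(R-7\epsilon,J)\ \ge\ \big(e_n(R,L)\wedge\tfrac1\epsilon\big)-7\epsilon$$
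for all $R\in[7\epsilon,1/\epsilon]$ and all $L\le e^{\epsilon n}$.

We may take $a$ large enough that $J\le e^{\epsilon n}$. Sending either length to infinity then gives
$$\big(E_\infty(R+7\epsilon)\wedge\tfrac1\epsilon\big)-7\epsilon\ \le\ e_n(R,J)\wedge\tfrac1\epsilon\ \le\ E_\infty(R-7\epsilon)+7\epsilon\tag{8}$$
for $n\ge(2b/\epsilon)^a$ and $7\epsilon\le R\le\frac1\epsilon-7\epsilon$.

If $\mathcal Y$ is finite and $W$ is rational, the middle term can be found by exhaustive search. Hence an algorithm, given $W$, $\mathcal S_0$, and $\epsilon$, locates the graph of $E_\infty\wedge\frac1\epsilon$ on this interval to within $7\epsilon$ in each coordinate. This does not conflict with [13], because an approximate graph does not reveal where a function becomes exactly zero.

### 4.2 From Codes to Independent Blocks

Call a distribution $p$ on $\mathcal X^\ell$ *pure* if the relation $\{(s,s'):w_x^{s,s'}\ne0\}$ is the same for every $x$ in its support. By (3), a pure $p$ satisfies
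$$G_\tau(p,w^{s,s'})\le(1+\tau)\ell b\tag{9}$$
on this relation. Off the relation, $G_\tau(p,w^{s,s'})=\infty$.

**Lemma 6.** There is an integer $a_1$, computable from $|\mathcal S|$, with the following property. Let $\epsilon\in(0,1)$, $J=\lceil\epsilon^{-2}\rceil$, $R\in[2\epsilon,1/\epsilon]$, $E\in[0,1/\epsilon]$, and $\ell,k\ge(2b/\epsilon)^{a_1}$. Suppose that an $(M,L)$ code of length $n=k\ell$ has $M/L\ge e^{nR}$ and $P_e\le e^{-nE}$. Then there are pure distributions $p_1,\dots,p_k$ on $\mathcal X^\ell$ such that
$$\max_{\tau\in\mathcal T_J}\Big[\tfrac1nG_\tau(\sigma)-\tau(R-2\epsilon)\Big]\ge E-3\epsilon\qquad\text{for all }\sigma\in\mathcal S_0\times\mathcal S^k.$$

### 4.3 Changing the Number of Blocks

Repeating or deleting blocks can create new state sequences with small $G_\tau(\sigma)$. We show that the number of blocks can be changed without doing so. The statement is purely combinatorial.

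A *letter* is an object that carries a relation on $\mathcal S$ and a weight in $[0,1]^d$ for each pair in that relation. A *path* of a word $u$ of length $|u|=k$ is a sequence $(s_0,\dots,s_k)$ whose $i$th step belongs to the relation of the $i$th letter. The weight $f(\pi)$ of a path $\pi$ is the sum of the weights of its steps. Let $e(u)$ be the relation formed by the endpoints $(s_0,s_k)$ of the paths of $u$.

For $\kappa>0$, a nonempty word $v$ formed from letters of $u$ is a *$\kappa$-rescaling of $u$ with error $z$* if two conditions hold:

- $e(v)=e(u)$;
- for every path $\pi'$ of $v$ there is a path $\pi$ of $u$ with the same endpoints and $\|f(\pi')/\kappa-f(\pi)\|_\infty\le z$.

**Lemma 7.** There is an integer $a_2$, computable from $|\mathcal S|$, such that for all $d\ge1$, $\epsilon\in(0,1)$, and $\kappa>0$, every nonempty word $u$ has a $\kappa$-rescaling with error
$$\epsilon|u|+(2d/\epsilon)^{a_2}\big(1+\tfrac1\kappa\big).$$

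### 4.4 Proofs of the Theorems

*Proof of Theorem 3.* It suffices to show that $e_{n'}(R-7\epsilon,J)\ge E-7\epsilon$ whenever $7\epsilon<E<e_n(R,L)\wedge\frac1\epsilon$. Let $\ell$ be the least integer that is at least $(2b/\epsilon)^{a_1}$ and at least $2\epsilon^{-1}\ln|\mathcal S|$. Put $\theta=\epsilon/(2Jb)$. Every lower bound that we impose below on $n$ and $n'$ is polynomial in $b/\epsilon$, with constants computable from $|\mathcal S|$. These bounds determine $a$.

Take a code of length $n$ with $P_e\le e^{-nE}$ and pad it to $k=\lceil n/\ell\rceil$ blocks. If $n\ge\ell/\epsilon^2$, the padded code has $M/L\ge e^{k\ell(R-2\epsilon)}$ and $P_e\le e^{-k\ell(E-\epsilon)}$. If also $n\ge\ell^2$, Lemma 6 gives a word $u=p_1\cdots p_k$ of pure distributions such that every $\sigma\in\mathcal S_0\times\mathcal S^k$ has a $\tau\in\mathcal T_J$ with
$$G_\tau(\sigma)\ge k\ell\big[\tau(R-4\epsilon)+E-4\epsilon\big].$$

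Regard each $p_i$ as a letter, with the relation from §4.2. Give the pair $(s,s')$ the weight
$$\Big(1,\ \Big(\tfrac{G_\tau(p_i,w^{s,s'})}{2J\ell b}\Big)_{\tau\in\mathcal T_J}\Big),$$
which lies in $[0,1]^{J^2+1}$ by (9). Apply Lemma 7 with accuracy $\theta/2$ and $\kappa=(1-2\theta)n'/(k\ell)$. When $k$ and $\kappa k$ are polynomially large, the error is at most $\theta k$.

Let $k'$ be the length of the new word. It has a path, because every state has a successor in the relation of every letter. The first coordinate of the weight therefore gives $k'\ell\le(1+\theta)\kappa k\ell\le n'$.

By the other coordinates, every path $\sigma'$ of the new word that starts in $\mathcal S_0$ has a $\tau\in\mathcal T_J$ with
$$G_\tau(\sigma')\ge(1-2\theta)n'\big[\tau(R-4\epsilon)+E-5\epsilon\big]\ge n'\big[\tau(R-5\epsilon)+E-6\epsilon\big].$$
The last step uses $2\theta\le\epsilon^2$. A state sequence that is not a path has $G_\tau(\sigma')=\infty$.

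Finally, apply Lemma 2 with list size $J$ and $M=\lceil e^{n'(R-7\epsilon)}\rceil$. We have $|\mathcal S|^{k'+1}\le e^{\epsilon n'}$, and we may assume $e^{\epsilon n'}\ge2$. The resulting code has $P_e\le e^{-n'(E-7\epsilon)}$. Pad it to length $n'$. ∎

*Proof of Theorem 2.* Let $\epsilon$ be small, $J=\lceil\epsilon^{-2}\rceil$, and $n=k\ell$. Theorem 3 gives
$$\overline E_L(R)\wedge\tfrac1\epsilon\le E_\infty(R-7\epsilon)+7\epsilon\qquad\text{for every }L.$$
Letting $\epsilon\downarrow0$ proves the first equality.

Let $0\le E<E_\infty(R+3\epsilon)\wedge\frac1\epsilon$. For some $L$ and all large $n$, there are codes with $M/L\ge e^{n(R+2\epsilon)}$ and $P_e\le e^{-nE}$. By Lemma 6, $E_{sp}^{\ell,k}(R)\ge E-3\epsilon$ for all large $\ell$ and $k$. Since $E_{sp}^{\ell,k}\ge0$ in any case, we get $\liminf E_{sp}^{\ell,k}(R)\ge E_\infty(R)$.

Conversely, let $\ell$ and $k$ be large, and suppose that $E_{sp}^{\ell,k}(R)>E$ with $E\in[0,1/\epsilon]$. For suitable $p_i$, every $\sigma$ has a $\tau$ with $G_\tau(\sigma)\ge n(\tau R+E)$. If this $\tau$ exceeds $J$, the monotonicity of $G_\tau/\tau$ gives
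$$G_J(\sigma)\ge nJR\ge n\big(J(R-\epsilon)+E\big).$$
So every $\sigma$ has a $\tau\le J$ with $G_\tau(\sigma)\ge n(\tau(R-\epsilon)+E)$.

Lemma 2 now gives $e_n(R-3\epsilon,J)\ge E-\epsilon$, and Theorem 3 gives $E_\infty(R-10\epsilon)\ge E-8\epsilon$. Letting $\epsilon\downarrow0$ shows that $\limsup E_{sp}^{\ell,k}(R)\le E_\infty(R)$. ∎

## 5 Examples

**Example 1 (Intersymbol Interference and Markov Fading).** Let
$$Y_t=\psi(X_{t-j}^t,Z_{t-1})+N_t.$$
Here the inputs come from a finite constellation and $\psi$ is any real function. The process $Z$ is a finite, irreducible, aperiodic Markov chain, independent of the input, which neither terminal observes. The $N_t$ are i.i.d. Gaussian and independent of everything else.

The state consists of $Z_t$ and the last $j$ inputs. For large $g$ we have $\delta_g=0$, so $\gamma=\infty$.

Every conditional output density is at least some $c>0$ on $[0,1]$. Use the uniform law on $[0,1]^n\times\mathcal S$ as $q$ in (P1). This gives $C_\alpha\le\frac1\tau\ln\frac1c$, so $C_{0^+,\varrho}=0$.

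Suppose that the capacity under an interior power constraint is positive. Then Theorem 1 shows that the critical rate is below the capacity, and that the reliability function is (1) at every rate between them.

**Example 2 (The Trapdoor Channel).** The state and the input are bits. One of the two, chosen with equal probabilities, is the output, and the other is the new state. Here $x\in\mathcal S^*(x)$ and $\delta_1=\frac12$, so $\gamma\ge\ln2\ge C_\alpha$. Thus $\phi=\frac12$ for $L=1$, and the limit in Theorem 1(b) holds at all rates above the usual critical rate.

**Example 3 (The Threshold $\gamma$ Is Sharp).** Let $\mathcal S=\{0,1\}$. State $1$ is absorbing and acts as a binary symmetric channel $V$ with crossover probability in $(0,\frac12)$. State $0$ erases the input and persists with probability $e^{-\gamma}$. The forgetting rate is $\gamma$. For either initial state the channel is a degraded version of $V^{\otimes n}$, so $C_\alpha$ and $E_{sp}$ are those of $V$.

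Take $\mathcal S_0=\{0\}$ and condition on exactly the first $\lceil tn\rceil$ inputs being erased. The sphere packing bound for $V$ gives
$$\overline E_L(R)\le t\gamma+(1-t)E_{sp}\big(\tfrac R{1-t}\big).$$
Let $\alpha$ be the optimal order in (1) at a rate $R\in(0,C_1)$. The derivative of the right side at $t=0$ is $\gamma-\tau C_\alpha$. Hence $\overline E_L(R)<E_{sp}(R)$ for every $L$ whenever $\tau C_\alpha>\gamma$. For small $\gamma$ this happens above the critical rate of $V$.

**Example 4 (The Order Depends on the State Sequence).** Let the initial state jump at random to one of two absorbing states, a binary symmetric channel and a binary erasure channel. The memoryless sphere packing bound and Lemma 2 with uniform inputs show that $E_\infty$ is the smaller of the two sphere packing exponents. This function is not convex if the two curves cross with different slopes.

## 6 Discussion

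The two parts of the paper use the two fundamental concepts of [1]. On an indecomposable channel, the states at the block boundaries can be fixed at a bounded cost per block, independently of the order. The Augustin center of one long block is then enough, and the answer has the form (1). On an arbitrary channel, different state sequences call for different orders and different output measures. The Augustin means of the code's own block marginals supply those measures.

The results have several limitations. The expressions are multi-letter. The integer $a$ in Theorem 3 is very large, so (8) establishes computability but does not give a practical algorithm. We have not obtained a polynomial prefactor like that of [5]. For ordinary decoding outside the range of Theorem 1, Lemma 2 with $\tau_\sigma\le1$ gives a lower bound on the reliability function, and without costs Theorem 2 gives an upper bound. We have not determined when these coincide.

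## Appendix

### A. Proofs of the Non-asymptotic Bounds

*Proof of Lemma 1.* For $\tau\in[1/J,J]$, put
$$v_i=\frac{w_i^\alpha q_i^{1-\alpha}}{H_\alpha(w_i,q_i)},\qquad v=\bigotimes_iv_i,\qquad\xi_i=\ln\frac{v_i}{q_i},\qquad\xi=\sum_i\xi_i.$$
Write $F_\tau=F_\tau(w,q)$ and $h(\tau)=\mathbf E_v[\xi]\ge0$. The function $h$ is continuous by (P4). Substitution gives
$$w=v\,e^{\tau\xi-F_\tau}\qquad v\text{-almost surely}.\tag{A.1}$$
Since $\|w\|\le1$, Jensen's inequality gives $\tau h(\tau)\le F_\tau$.

We claim that some $\tau\in[1/J,J]$ satisfies
$$h(\tau)\le r+\Phi/J\qquad\text{and}\qquad F_\tau-\tau h(\tau)\le\Phi+r/J.\tag{A.2}$$
There are three cases.

- If $h(1/J)\le r$, take $\tau=1/J$.
- If $h(J)\ge r$, take $\tau=J$ and use $h(J)\le F_J/J$.
- Otherwise $h(\tau)=r$ for some $\tau$. Let $\tau'$ be the least point of $\mathcal T_J$ with $\tau'\ge\tau$. Then $F_\tau-\tau r\le F_{\tau'}-\tau'r+r/J$.

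Fix such a $\tau$. The hypothesis gives $D_\alpha(w_i/\|w_i\|\,\|\,q_i)\le B$, and hence $\xi_i\le B$. Also $v_i(\xi_i\le-t)\le e^{-t}$. Therefore $\mathbf E_v[\xi_i^2]\le B^2+2$.

By Chebyshev's inequality, the event $\mathcal B=\{|\xi-h(\tau)|\le\Delta\}$ has $v(\mathcal B)\ge\frac34$. By (A.2),
$$v(\mathcal B\cap\mathcal E)\le e^{h(\tau)+\Delta}q(\mathcal E)\le\tfrac14.$$
Thus $v(\mathcal B\setminus\mathcal E)\ge\frac12$. Integrating (A.1) over $\mathcal B\setminus\mathcal E$ and using (A.2) finishes the proof. ∎

*Proof of Lemma 2.* Let $p=\bigotimes_ip_i$ and $w_x^\sigma=\bigotimes_iw^{s_{i-1},s_i}_{x^{(i)}}$. Define
$$\mu_\sigma(x,y)=p\{x':w^\sigma_{x'}(y)\ge w^\sigma_x(y)\},\qquad\mu=\min_\sigma\mu_\sigma.$$
Draw the codewords independently from $p$. The decoder lists the $L$ messages with the smallest values of $\mu$.

For each $y$ we have $p\{x':\mu_\sigma(x',y)\le t\}\le t$. Hence $p\{x':\mu(x',y)\le t\}\le|\mathcal S|^{k+1}t$. An error requires $L$ other codewords whose value of $\mu$ is at most that of the transmitted one. Given the transmitted $x$ and the output $y$, the error probability is therefore at most
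$$1\wedge\big(M|\mathcal S|^{k+1}\mu(x,y)\big)^L\le\big(M|\mathcal S|^{k+1}\mu_\sigma(x,y)\big)^{\tau_\sigma}\qquad\text{for every }\sigma.$$

Where $w_x^\sigma>0$, we have $\mu_\sigma\le\sum_{x'}p(x')(w^\sigma_{x'}/w^\sigma_x)^\alpha$. Since $1-\alpha\tau=\alpha$,
$$\sum_xp(x)\int w_x^\sigma\,\mu_\sigma^\tau\le\int\Big(\sum_xp(x)(w_x^\sigma)^\alpha\Big)^{1/\alpha}=e^{-G_\tau(\sigma)}.$$
By (2), summing over $\sigma$ bounds the expected sum of the error probabilities over all $s_0\in\mathcal S_0$. Some code meets this bound. ∎

### B. Proofs of the Lemmas on Indecomposable Channels

*Proof of Lemma 3.* Split the input as $x=(x',x'')$, where $x'$ has length $n$. Let $q'$ be the center of $W_n$. Let $U(z)$ be any family of finite measures indexed by the intermediate state $z$, and let $q''$ be a probability measure on their common space.

Keep $z$ as a coordinate. Then $H_\alpha$ between the joint measure and $q'\otimes q''$ equals
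$$\sum_zH_\alpha\big(w_{x'}^{s,z},q'(\cdot\times\{z\})\big)\,H_\alpha(U(z),q'')\ \ge\ H_\alpha(W_n(s,x'),q')\,\min_zH_\alpha(U(z),q'').$$
Discarding $z$ does not decrease the left side.

For (a) with $\alpha<1$, take $U(z)=W_{n'}(z,x'')$, let $q''$ be the center of $W_{n'}$, and apply (P1). For $\alpha=1$, use the same measures with the chain rule and the data processing inequality for $D_1$.

For (b), take $n=\ell-g$, $U(z)=w_{x''}^{z,s'}$, and $q''=\bar q_g$. Every $U(z)$ is nonzero because $s'\in\mathcal S^*(x'')$. The claim follows from (3) and (P1). ∎

*Proof of Lemma 4.* **The case $\alpha<1$.** Choose $g$ such that $\delta=\delta_g$ satisfies $\tau gC_\alpha<\ln\frac1\delta$. Let $k=\lfloor n/g\rfloor$. For $1\le i\le k$ and $z\in\mathcal S$, define
$$U^{i,z}(x)=\mathbb 1\big\{z\in\mathcal S^*(x_{(i-1)g+1}^{ig})\big\}\;W_{n-ig}(z,x_{ig+1}^n).$$

Split $W_n(s,x)$ according to the first $i$ with $S_{ig}\in\mathcal S^*(x_{(i-1)g+1}^{ig})$ and the value $z$ of that state. This gives
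$$W_n(s,x)=\sum_{i,z}\mu_x^{i,z}\otimes U^{i,z}(x)+\mu_x,\qquad\|\mu^{i,z}_x\|\le\delta^{i-1},\qquad\|\mu_x\|\le\delta^k.$$
Here $\mu_x^{i,z}$ is a measure on the first $ig$ outputs, and $\delta^0=1$. Use the subadditivity of $H_\alpha$, and then discard those outputs in each term. We obtain
$$A_\alpha(p,W_{n,s})\le\sum_{i,z}\delta^{\alpha(i-1)}A_\alpha(p,U^{i,z})+\delta^{\alpha k}.\tag{B.1}$$

For the other initial state we have $W_n(\tilde s,x)\ge w_{x_1^{ig}}^{\tilde s,z}\otimes U^{i,z}(x)$. Use a product reference measure whose first factor comes from Lemma 3(b), with $\ell=ig$ and $\lambda=0$. This gives
$$A_\alpha(p,W_{n,\tilde s})\ge e^{-gb-(1-\alpha)C^0_{\alpha,W_{(i-1)g}}}\,A_\alpha(p,U^{i,z}).$$
Also $A_\alpha(p,W_{n,\tilde s})\ge e^{-(1-\alpha)C^0_{\alpha,W_n}}$ by (P1). Substituting these two bounds in (B.1),
$$\frac{A_\alpha(p,W_{n,s})}{A_\alpha(p,W_{n,\tilde s})}\le|\mathcal S|e^{gb}\sum_{i\ge0}\delta^{\alpha i}e^{(1-\alpha)C^0_{\alpha,W_{ig}}}+\sup_{n\ge1}\delta^{\alpha\lfloor n/g\rfloor}e^{(1-\alpha)C^0_{\alpha,W_n}}.$$
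The right side is finite, because $\frac1nC^0_{\alpha,W_n}\to C_\alpha$ and $(1-\alpha)gC_\alpha<\alpha\ln\frac1\delta$. It does not depend on $n$, $p$, $s$, or $\tilde s$.

**The case $\alpha=1$.** Choose $g$ with $\delta_g<1$, and choose a state $s^*(x)\in\mathcal S^*(x)$ for each $x\in\mathcal X^g$. With $\eta=\omega^g/2$ we can write $W_g=\eta U_1+(1-\eta)U_0$, where $U_0$ and $U_1$ are channels and $U_1(s,x)$ always ends in $s^*(x)$.

Realize the channel by tossing an independent coin for each block of $g$ letters. Let $T$ be the index of the first coin that selects $U_1$. It is geometric and independent of the input $X$. With $Z=(Y_1^n,S_n)$ and $H(T)$ the entropy of $T$,
$$I(X;Z)\le I(X;Z\mid T)\le I(X;Z)+H(T).$$

Condition on $T=i$ with $ig\le n$. Then $Y_1^{ig}$ and $Z'=(Y_{ig+1}^n,S_n)$ are conditionally independent given $X$. The law of $(X,Z')$ does not depend on the initial state, and
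$$0\le I(X;Z\mid T=i)-I(X;Z'\mid T=i)\le I(X;Y_1^{ig}\mid T=i)\le ig\ln|\mathcal X|.$$
If $ig>n$, then $0\le I(X;Z\mid T=i)\le ig\ln|\mathcal X|$. Hence $K_1=H(T)+g\,\mathbf E[T]\ln|\mathcal X|$ works. ∎

*Proof of Lemma 5.* **Step 1.** We show that, with $K=K_1+2\ln|\mathcal S|$,
$$C^\lambda_{1,W_n}\le nC_1^\lambda+K\qquad\text{for all }n\ge1\text{ and }\lambda\ge0.\tag{B.2}$$

Take an optimal input for $C^\lambda_{1,W_n}$ and condition it on a suitable value of the initial state. This loses at most $\ln|\mathcal S|$. By Lemma 4, the resulting distribution $p$ on $\mathcal X^n$ satisfies
$$\min_sI_1(p;W_{n,s})-\lambda\cdot\mathbf E_p[\rho]\ge C^\lambda_{1,W_n}-\ln|\mathcal S|-K_1.$$

Use $k$ independent blocks with law $p$. Revealing the states at the block boundaries adds at most $k\ln|\mathcal S|$ to the mutual information. Once they are revealed, the chain rule gives at least $k\min_sI_1(p;W_{n,s})$. Thus $C^\lambda_{1,W_{kn}}\ge k(C^\lambda_{1,W_n}-K)$. Letting $k\to\infty$ proves (B.2).

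**Step 2.** By the hypothesis and (5), we can choose $\beta\in(0,1)$, $\lambda'\ge0$, and $\ell$ such that
$$c:=\tfrac1\ell\big(C^{\lambda'}_{\beta,W_\ell}+K\big)+\lambda'\cdot\varrho<C_{1,\varrho}.$$
Let $q'$ be the corresponding center. Let $U(s,x)$ be the order $\beta$ tilted measure of $W_\ell(s,x)$ and $q'$. By (P1) and (P4),
$$D_1(U(s,x)\|q')\le C^{\lambda'}_{\beta,W_\ell}+\lambda'\cdot\rho(x),\qquad D_1(U(s,x)\|W_\ell(s,x))<\infty.$$

For $\theta\in(0,1)$, put
$$\zeta(\theta)=\max_{s,x}D_1\big((1-\theta)W_\ell(s,x)+\theta U(s,x)\,\big\|\,W_\ell(s,x)\big).$$
Then $\zeta(\theta)=o(\theta)$ as $\theta\downarrow0$. To see this, let $\varphi(t)=t\ln t-t+1$. The quotient $\varphi(1+\theta(t-1))/\theta$ tends to zero, and by convexity it is at most $\varphi(t)$. Dominated convergence applies with $t=dU/dW_\ell$.

**Step 3.** Consider $k$ blocks of length $\ell$. Mark each block independently with probability $\theta$. Use $U$ on the marked blocks and $W_\ell$ on the others, and let $v(s,x)$ be the resulting law of $(Y_1^{k\ell},S_{k\ell})$. The chain rule and data processing give
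$$D_1(v(s,x)\|W_{k\ell}(s,x))\le k\zeta(\theta).$$

Fix $\lambda\ge0$. For each pattern of marks, form a product reference measure as follows. On each marked block use $q'$. On each maximal run of $j$ unmarked blocks use the order one center of $W_{j\ell}$ for $\lambda$. Discard the intermediate states and average over the patterns to obtain a measure $Q$.

The number of runs exceeds the number of marks by at most one. The joint convexity of $D_1$, the chain rule, and (B.2) give
$$D_1(v(s,x)\|Q)\le(1-\theta)\big(k\ell C_1^\lambda+\lambda\cdot\rho(x)\big)+\theta\big(kC^{\lambda'}_{\beta,W_\ell}+\lambda'\cdot\rho(x)\big)+(k\theta+1)K.$$

Now fix $\alpha\in(0,1)$. By (P4) and (P1), the last two displays bound $C^{(1-\theta)\lambda+\theta\lambda'}_{\alpha,W_{k\ell}}$. Let $k\to\infty$, apply (5), and take the infimum over $\lambda$. This gives
$$C_{\alpha,\varrho}\le(1-\theta)C_{1,\varrho}+\theta c+\frac{\zeta(\theta)}{\tau\ell}.$$
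For small $\theta$, the right side is less than $C_{1,\varrho}$. ∎

### C. Proofs of the Lemmas on Arbitrary Channels

*Proof of Lemma 6.* If $E\le2\epsilon$, any pure distributions work, with $\tau=1/J$. Assume therefore that $E>2\epsilon$. Put $\Omega=(2J\ell b+2)^{|\mathcal S|^2J^2}$. Choose $a_1$ so that all admissible $\ell$ and $k$ satisfy
$$\frac{8Jb}{\sqrt k}+\frac{\ln(16|\mathcal S|)}{n}<\epsilon,\qquad 1+J\ln(2|\mathcal S|^2J^2)+8J\ln\Omega\le\epsilon\ell.\tag{C.1}$$

**Step 1: reference measures.** Let $\nu_i$ be the law of the $i$th block of a uniformly chosen codeword. Fix $\tau\in\mathcal T_J$ and a pair $(s,s')$ for which $\{x:w_x^{s,s'}\ne0\}$ has positive $\nu_i$-probability. Condition $\nu_i$ on this set. Let $q_{i,\tau}^{s,s'}$ be the order $\alpha$ Augustin mean of the conditioned distribution, for the channel $x\mapsto w_x^{s,s'}/\|w_x^{s,s'}\|$.

The normalizing constants cancel in (P3), and conditioning only increases the probabilities of the retained words. Hence
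$$\big(q_{i,\tau}^{s,s'}\big)^\alpha\ \ge\sum_{x:\ \nu_i(x)>0,\ w_x^{s,s'}\ne0}\nu_i(x)\,\big(w_x^{s,s'}\big)^\alpha\,e^{\alpha F_\tau(w_x^{s,s'},\,q_{i,\tau}^{s,s'})}.\tag{C.2}$$

Let $q_i$ be half of $\bar q_\ell$ plus half of the average of these means, and let $q=\bigotimes_iq_i$.

The *signature* of a word $x$ in the support of $\nu_i$ consists of the relation $\{(s,s'):w_x^{s,s'}\ne0\}$ and, for each pair in it, the integers
$$f_{i,\tau}^{s,s'}(x)=\Big\lfloor F_\tau\big(w_x^{s,s'},q_{i,\tau}^{s,s'}\big)\wedge2J\ell b\Big\rfloor,\qquad\tau\in\mathcal T_J.$$
There are at most $\Omega$ signatures. By (3) and the definition of $q_i$,
$$F_\tau(w_x^{s,s'},q_i)\le f_{i,\tau}^{s,s'}(x)+1+J\ln(2|\mathcal S|^2J^2).\tag{C.3}$$

**Step 2: a typical message.** Let $\mathcal C_i(m)$ be the set of words that have the same signature as the $i$th block of message $m$. Let $\mathcal E_m$ be the event that $m$ is on the list. Consider the following conditions on $m$.

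1. $q(\mathcal E_m)\le4e^{-nR}$.
2. The error probability of $m$ is at most $4|\mathcal S|e^{-nE}$ for every $s_0\in\mathcal S_0$.
3. $\sum_i\ln\big(1/\nu_i(\mathcal C_i(m))\big)\le4k\ln\Omega$.

By Markov's inequality, each condition fails for at most a quarter of the messages. For the third, note that the mean of the $i$th term is the entropy of the signature.

Fix a message that satisfies all three, with codeword $x$. Let $p_i$ be $\nu_i$ conditioned on $\mathcal C_i(m)$. Each $p_i$ is pure.

For a pair $(s,s')$ in the relation of $p_i$, keep only the terms from $\mathcal C_i(m)$ in (C.2). Raise both sides to the power $1/\alpha=1+\tau\le2J$ and integrate. This gives
$$G_\tau(p_i,w^{s,s'})\ge f_{i,\tau}^{s,s'}(x^{(i)})-2J\ln\frac1{\nu_i(\mathcal C_i(m))}.\tag{C.4}$$

**Step 3: all state sequences.** Let $\sigma\in\mathcal S_0\times\mathcal S^k$ and $w=\bigotimes_iw_{x^{(i)}}^{s_{i-1},s_i}$. If $w=0$, then $G_\tau(\sigma)=\infty$ by purity, and there is nothing to prove.

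Otherwise put $r=n(R-2\epsilon)$, $\Phi=n(E-2\epsilon)$, and $B=\ell b+\ln2$. Then $r/J\le\epsilon n$, $\Phi/J\le\epsilon n$, and $\Delta\le8bn/\sqrt k$.

Suppose that $F_\tau(w,q)-\tau r\le\Phi$ for all $\tau\in\mathcal T_J$. By condition 1 and (C.1), Lemma 1 applies to $\mathcal E_m$. It gives
$$w(\mathcal E_m^c)\ge\tfrac12e^{-n(E-\epsilon)-J\Delta}>4|\mathcal S|e^{-nE}.$$
By (2), this contradicts condition 2.

Hence some $\tau\in\mathcal T_J$ has $F_\tau(w,q)-\tau r>\Phi$. By (C.3), (C.4), condition 3, and (C.1), we have $G_\tau(\sigma)\ge F_\tau(w,q)-\epsilon n$. The claim follows. ∎

*Proof of Lemma 7.* The map $u\mapsto e(u)$ is a morphism into the semigroup of relations on $\mathcal S$, which has $2^{|\mathcal S|^2}$ elements. Give single letters height $0$. Say that a word has height at most $h$ if it is a concatenation of words of height at most $h-1$, and one of the following holds:

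- there are at most two factors;
- all factors have the same relation $e$, and $e\circ e=e$.

Simon's theorem [14] states that every word has height at most nine times the size of the semigroup.

We prove by induction on $h$ that every word $u$ of height at most $h$ has, for every $\kappa>0$, a $\kappa$-rescaling with error $\epsilon|u|+N_h(\epsilon)(1+1/\kappa)$. Here $N_0=1$ and, for $\epsilon<1/7$,
$$N_h(7\epsilon)=\frac{6tP}{\theta\epsilon}\,N_{h-1}(\epsilon),$$
where
$$P=\Big\lceil\frac2\epsilon\Big\rceil,\qquad\theta=\frac{\epsilon}{d+2|\mathcal S|},\qquad t=\Big\lceil\frac2{\epsilon^2}\ln\big(2|\mathcal S|(3/\epsilon)^d\big)\Big\rceil.$$
The height is bounded in terms of $|\mathcal S|$, and each step multiplies the constant by a polynomial in $d/\epsilon$. So this claim implies the lemma. All distances below are in $\|\cdot\|_\infty$.

A single letter is a rescaling of itself with error $1+1/\kappa$, which settles $h=0$.

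For the inductive step, put $N=PN_{h-1}(\epsilon)$. Errors add under concatenation. Hence any concatenation $c$ of at most $P$ words of height at most $h-1$ has, for every $\kappa'>0$, a $\kappa'$-rescaling with error
$$\epsilon|c|+N(1+1/\kappa').\tag{C.5}$$
It remains to treat a concatenation $u$ of more than $P$ words of height at most $h-1$ that share a relation $e$ with $e\circ e=e$. We call these words *pieces*.

**Step 1: classes.** The relation $e$ is transitive. Among the states $s$ with $(s,s)\in e$, call $s$ and $s'$ equivalent if both $(s,s')$ and $(s',s)$ lie in $e$. Each equivalence class $\mathcal K$ satisfies $\mathcal K\times\mathcal K\subset e$.

Consider a path through a concatenation of words with relation $e$. If it starts and ends in $\mathcal K$, then it is in $\mathcal K$ at every junction.

For a word $c$ with $e(c)=e$, let $\Lambda_{\mathcal K}(c)$ be the set of weights of its paths with both endpoints in $\mathcal K$. This is a nonempty finite subset of $[0,|c|]^d$.

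**Step 2: chunks and groups.** Divide $u$ into a head, a sequence of *chunks* of exactly $P$ pieces each, and a tail. The head and the tail have fewer than $P$ pieces and may be empty. By averaging over the $P$ possible numbers of pieces in the head, we can arrange that the first and last pieces of all the chunks have total length at most $2|u|/P\le\epsilon|u|$.

Call a chunk *big* if its length exceeds $\theta|u|$. There are at most $1/\theta$ big chunks.

Divide each maximal run of the other chunks greedily into *groups* of length at most $2\theta|u|$, so that every group except the last in its run is longer than $\theta|u|$. There are at most $3/\theta$ groups.

**Step 3: stretching a chunk.** For a chunk $c$ and a real $y>0$, we construct a word $c[y]$ with relation $e$ and the following property. The weight of every path of $c[y]$ is within $2\epsilon y+N/\epsilon$ of a point of $[0,y]^d$. If both endpoints of the path lie in a class $\mathcal K$, that point can be taken in $\frac y{|c|}\mathrm{ch}\,\Lambda_{\mathcal K}(c)$.

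If $|c|\ge N/\epsilon$, use the rescaling (C.5) with $\kappa'=y/|c|$. Multiplying its error by $\kappa'$ gives at most $2\epsilon y+N$.

If $|c|<N/\epsilon$, repeat $c$ exactly $j=\lceil y/|c|\rceil$ times. Multiplying the weight of a path by $y/(j|c|)$ moves it by less than $|c|$. By Step 1, the product is the required point.

**Step 4: sampling a group.** Let $\mathcal G$ be a group of total length $n_{\mathcal G}$. We claim that it contains chunks $c_1,\dots,c_t$, not necessarily distinct, such that for every class $\mathcal K$,
$$\frac1t\sum_{j=1}^t\frac{\mathrm{ch}\,\Lambda_{\mathcal K}(c_j)}{|c_j|}\ \subset\ \frac1{n_{\mathcal G}}\sum_{c\in\mathcal G}\mathrm{ch}\,\Lambda_{\mathcal K}(c)+[-3\epsilon,3\epsilon]^d.\tag{C.6}$$
The sums are Minkowski sums.

Draw the $c_j$ independently, choosing $c$ with probability $|c|/n_{\mathcal G}$. The support function
$$\xi\mapsto\max_{f\in\Lambda_{\mathcal K}(c)}\frac{\xi\cdot f}{|c|}$$
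takes values in $[-1,1]$ on the unit ball of $\|\cdot\|_1$, and it is $1$-Lipschitz for that norm. The ball has an $\epsilon$-net with at most $(3/\epsilon)^d$ points.

For each class and each point of the net, Hoeffding's inequality shows that the sample mean of the support function exceeds its expectation by more than $\epsilon$ with probability at most $e^{-t\epsilon^2/2}$. By the choice of $t$, some sample avoids all these events. For that sample the excess is at most $3\epsilon$ on the whole ball. This is (C.6).

**Step 5: the new word.** Replace the head, the tail, and each big chunk by its $\kappa$-rescaling from (C.5). Replace each group $\mathcal G$ by $c_1[y]\cdots c_t[y]$, where $y=\kappa n_{\mathcal G}/t$. Call the result $v$. Every nonempty part of $v$ has relation $e$, so $e(v)=e=e(u)$.

Let $\pi'$ be a path of $v$. We construct a path $\pi$ of $u$ that has the same states at the boundaries between these parts. On the head, the tail, and the big chunks, we use the matching paths provided by (C.5).

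Suppose that $\pi'$ enters a group at $s$ and leaves it at $s'$. Call the group *steady* if $(s',s)\in e$. Then $s$ and $s'$ lie in one class.

Fewer than $|\mathcal S|$ groups are not steady. Indeed, the set $\{s\}\cup\{z:(s,z)\in e\}$ can only shrink from one boundary state to the next, and it shrinks strictly across a group that is not steady.

On a group that is not steady, take any path of the original group with the required endpoints. By Step 3, its weight differs from $1/\kappa$ times the weight of $\pi'$ on that group by at most
$$2\theta|u|+2\epsilon n_{\mathcal G}+\frac{tN}{\epsilon\kappa}.$$

On a steady group with class $\mathcal K$, Steps 1, 3, and 4 show that $1/\kappa$ times the weight of $\pi'$ is within $5\epsilon n_{\mathcal G}+tN/(\epsilon\kappa)$ of a point of $\sum_{c\in\mathcal G}\mathrm{ch}\,\Lambda_{\mathcal K}(c)$. Add these points over all steady groups.

The Shapley–Folkman lemma [17] states that a point in a sum of convex hulls of subsets of $\mathbb R^d$ has a representation in which all but at most $d$ summands lie in the sets themselves. Replace the exceptional summands by arbitrary elements of their sets. This changes the total by at most $d\theta|u|$.

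We now have, for every chunk of every steady group, a path with both endpoints in the class of that group. These paths may not join up. By Step 1, we can reroute each of them over the first and last piece of its chunk so that it has any prescribed endpoints in the class. Doing so joins them into a path $\pi$ with the required boundary states. By Step 2, it changes the total weight by at most $\epsilon|u|$.

Collecting the errors,
$$\begin{aligned}\Big\|\frac{f(\pi')}\kappa-f(\pi)\Big\|_\infty&\le\big(5\epsilon+(d+2|\mathcal S|)\theta+\epsilon\big)|u|+\Big(2+\frac1\theta\Big)N\Big(1+\frac1\kappa\Big)+\frac{3tN}{\theta\epsilon\kappa}\\&\le7\epsilon|u|+N_h(7\epsilon)\Big(1+\frac1\kappa\Big).\end{aligned}$$
This completes the induction. ∎
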